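# A short proof of the convergence rate of Laplace importance sampling with randomly shifted lattice rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo integration converges at the rate $O(N^{-1/2})$. Zheng, Wang and Wang stated that optimal drift and Laplace importance sampling attain $O(N^{-1+1/\alpha^2+\delta})$ when combined with a randomly shifted lattice rule built component by component for the weight function $\exp(-x^2/(2\alpha^2))$. We give a short, self-contained proof, including the analysis of the construction. We replace exact integration by the lattice rule one coordinate at a time. On the indicator of a box, each replacement causes a change that is at most $O(N^{-1+\epsilon})$ in size and at most twice the probability of the box in mean. Interpolating between these two bounds gives the rate. The hypotheses as originally printed need two corrections, and we show by counterexamples that the statement is false without either one.

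**Key words.** Importance sampling, quasi-Monte Carlo, lattice rules, component-by-component construction

## 1. Introduction

The Monte Carlo (MC) method with $N$ samples has a root mean square error (RMSE) of order $N^{-1/2}$. Randomized quasi-Monte Carlo (RQMC) can approach order $N^{-1}$, but its rate depends on the smoothness and growth of the integrand. Importance sampling (IS) changes that growth. For Gaussian integrals, optimal drift importance sampling (ODIS) moves the mean of the sampling density to the mode of the integrand. Laplace importance sampling (LapIS) also matches the curvature there, and its likelihood ratio can grow like the exponential of a quadratic form.

Zheng, Wang and Wang [14, Theorem 3.5] studied both methods with randomly shifted lattice rules from the component-by-component (CBC) algorithm. Their argument follows Kuo et al. [5] and Nichols and Kuo [7]. It averages a reproducing kernel over shifts, computes the Fourier coefficients of the result, and bounds them through estimates of the normal quantile and of a singular oscillatory integral. It then quotes the CBC theorem of [5, 7], whose proof is a further induction on fractional powers of series over the dual lattice. He, Wang and Wang [3] use the same theorem. Liu [6] estimates the Fourier coefficients of the integrand instead and quotes the existence of a good generating vector.

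A second line of work truncates the integrand. It treats the truncated part by discrepancy and the remainder by the distribution of the sample points. This idea appears in Owen [10] and was developed in [4, 9, 1]. These papers start from a low-discrepancy point set and do not analyze the CBC vector of [14].

We use the same two ingredients, discrepancy and uniformity, but apply them to one box and one coordinate at a time. No kernel, infinite Fourier series, quantile estimate or truncation is then needed. The discrepancy estimate (Lemma 3.1) is the classical averaging argument of Korobov and Hlawka; see Niederreiter [8, Chapter 5], and Sinescu and Joe [12] for a CBC version. We prove it in full. The step that we have not found in the literature is Proposition 3.2, which turns this estimate into the CBC theorem for unbounded integrands by one moment inequality. The only outside facts in the main proof are the standard growth bounds for the divisor function and Euler's function.

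The theorem cannot be proved literally as printed in [14], because that statement is false. Its growth assumption must also cover derivatives, and the constant $1/\alpha$ in its eigenvalue assumption must be $1/\alpha^2$. With these corrections we obtain the stated rate for the same algorithm, every dimension, every $N\ge2$, all positive weights and every $\alpha^2>2$. The rate holds for every integrand in the function space of [14], and membership in that space is all that the assumptions are used for there. As in that theorem, the dimension is fixed. We do not pursue the dimension-independent constants of [5, 7].

Section 2 sets up the quadrature rule, IS and the function space. Section 3 proves the error bound and its analogue for $t$ proposals. Section 4 checks the assumptions on two models, and Section 5 concludes. The counterexamples are in the Appendix and are not used in the proof.

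## 2. Preliminaries

### 2.1. Monte Carlo and quasi-Monte Carlo methods

Let $\phi$ be a positive, even, continuous density on $\mathbb R$ with distribution function $\Phi$, and put

$$I(f)=\int_{\mathbb R^d}f(x)\prod_{j=1}^d\phi(x_j)\,dx .$$

MC averages $f$ over independent samples. A randomly shifted rank-1 lattice rule uses instead

$$\hat I_N(f)=\frac1N\sum_{k=0}^{N-1}f(X_k),\qquad X_{k,j}=\Phi^{-1}\Big(\Big\{\frac{kz_j}{N}+\zeta_j\Big\}\Big).\tag{2.1}$$

Here the braces denote the fractional part, the shift $\zeta$ is uniform on $(0,1)^d$, and each $z_j$ belongs to $\mathcal Z_N=\{1\le z<N:\gcd(z,N)=1\}$. We discard the null set of shifts for which a fractional part vanishes. Every $X_k$ has density $\prod_j\phi(x_j)$.

For $0\le s\le d$, let $Q_s$ use the lattice in the first $s$ coordinates and integrate exactly in the others:

$$Q_s(f)=\frac1N\sum_{k=0}^{N-1}\int_{\mathbb R^{d-s}} f(X_{k,1},\dots,X_{k,s},x_{s+1},\dots,x_d)\prod_{j>s}\phi(x_j)\,dx_j .$$

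Then $Q_0=I$, $Q_d=\hat I_N$, and $\mathbb E\,Q_s(f)=I(f)$ for all $s$.

### 2.2. Importance sampling

The quantity to be computed is

$$C=\int_{\mathbb R^d}G(y)\,p(y;\mu,\Sigma)\,dy,$$

where $p(\cdot\,;\mu,\Sigma)$ is the normal density with mean $\mu$ and covariance $\Sigma$. Choose a center $y_\star$ and an invertible matrix $L$. The substitution $y=y_\star+Lx$ gives $C=I(f)$, with

$$f(x)=G(y_\star+Lx)\,W(x),\qquad W(x)=\frac{|\det L|\;p(y_\star+Lx;\mu,\Sigma)}{\prod_j\phi(x_j)}.\tag{2.2}$$

The IS estimator is $\hat I_N(f)$.

### 2.3. The weighted Hilbert space

Fix a positive continuous weight function $\psi$ and weights $\gamma_u>0$ for $u\subseteq1{:}d=\{1,\dots,d\}$. The space $\mathcal F$ of [14] has the norm

$$\|f\|^2=\sum_{u\subseteq1:d}\frac1{\gamma_u}\int_{\mathbb R^u}|\partial_uf(t_u,0)|^2\prod_{j\in u}\psi(t_j)^2\,dt_u .$$

Here $\partial_u$ differentiates once in each variable in $u$, and the remaining variables are set to zero.

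We recall how $\mathcal F$ is built from indicators of boxes. This is a form of the Hlawka–Zaremba identity [13]. To a pair $(u,t_u)$ associate the box $B=J_1\times\dots\times J_d$ with

$$J_j=\begin{cases}(t_j,\infty),&j\in u,\ t_j\ge0,\\(-\infty,t_j),&j\in u,\ t_j<0,\\ \mathbb R,&j\notin u.\end{cases}$$

Its probability is $P(B)=I(1_B)=\prod_{j\in u}\Phi(-|t_j|)$. Let $m$ be the measure on these boxes that equals $\gamma_u\prod_{j\in u}\psi(t_j)^{-2}\,dt_u$ on those with index set $u$. The fundamental theorem of calculus, applied in each variable, gives

$$f(x)=\int w(B)\,1_B(x)\,dm(B),\qquad w(B)=\frac{\partial_uf(t_u,0)}{\gamma_u}\prod_{j\in u}\operatorname{sgn}(t_j)\,\psi(t_j)^2,\tag{2.3}$$

and $\|f\|=\|w\|_{L^2(m)}$. With derivatives understood weakly, $\mathcal F$ consists of the functions (2.3) for arbitrary $w\in L^2(m)$. It contains every $C^d$ function of finite norm.

The functions $\phi$ and $\psi$ will enter our bound only through

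$$A(a)=\int P(B)^{2a}\,dm(B)=\sum_{u\subseteq1:d}\gamma_u\Big(\int_{\mathbb R}\frac{\Phi(-|t|)^{2a}}{\psi(t)^2}\,dt\Big)^{|u|}.\tag{2.4}$$

As in [14], we assume $A(1/2)<\infty$. Since $Q_s(1_B)$ lies in $[0,1]$ and has mean $P(B)$, the function $B\mapsto Q_s(1_B)$ is then almost surely in $L^2(m)$. Fubini's theorem gives

$$Q_s(f)-I(f)=\int w(B)\big(Q_s(1_B)-P(B)\big)\,dm(B).$$

By the Cauchy–Schwarz inequality and its equality case,

$$e_s^2:=\mathbb E\sup_{\|f\|\le1}|Q_s(f)-I(f)|^2=\mathbb E\int\big(Q_s(1_B)-P(B)\big)^2\,dm(B).\tag{2.5}$$

Thus $e_0=0$, and $e_s$ depends only on the components $z_1,\dots,z_s$. The number $e_d$ is the shift-averaged worst-case error, and the RMSE of $\hat I_N(f)$ is at most $e_d\|f\|$.

The CBC algorithm chooses $z_1,\dots,z_d\in\mathcal Z_N$ in turn, with $z_s$ minimizing $e_s$. We call $z$ a *CBC vector* if each $z_s$ achieves this minimum up to a factor $K\ge1$ independent of $N$.

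The factor $K$ lets us cover also the version that minimizes the error $\tilde e_s$ of the $s$-dimensional rule, which is (2.5) restricted to $u\subseteq1{:}s$. Indeed, put $c_0=\int\Phi(-|t|)^2\psi(t)^{-2}dt$. The contribution of $u$ to (2.5) is $c_0^{|u|-|v|}\gamma_u/\gamma_v$ times that of $v=u\cap1{:}s$. Hence $\tilde e_s\le e_s\le K\tilde e_s$ for some $K$ independent of $N$ and $z$.

## 3. Main results

### 3.1. Estimators of ODIS and LapIS

Let $\phi$ be the standard normal density. Suppose that $G=e^g$ is positive and that

$$H(y)=g(y)-\tfrac12(y-\mu)^T\Sigma^{-1}(y-\mu)$$

is unimodal, with mode $y_\star$. The likelihood ratio in (2.2) is

$$W(x)=\exp\big(\tfrac12x^TMx+\text{an affine function of }x\big),\qquad M=I_d-L^T\Sigma^{-1}L.\tag{3.1}$$

ODIS takes $LL^T=\Sigma$, so $M=0$. LapIS takes $LL^T=\Sigma_\star$, where $\Sigma_\star^{-1}=\Sigma^{-1}-\nabla^2g(y_\star)$ is assumed to exist and be positive definite. Then $M=-L^T\nabla^2g(y_\star)L$. Since $\|Lx\|^2\le\lambda_{\max}(\Sigma_\star)\|x\|^2$, we have

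$$x^TMx\le\max(\kappa,0)\,\|x\|^2,\qquad\kappa:=-\lambda_{\min}\big(\nabla^2g(y_\star)\big)\,\lambda_{\max}(\Sigma_\star).\tag{3.2}$$

### 3.2. Error bound for importance sampling

The first two results hold for any $\phi$ and $\psi$ as in Section 2. Let $\tau(N)$ be the number of divisors of $N$, and put

$$\ell=3+2\log N,\qquad D_N=\frac1N+\frac{\tau(N)\,\ell^{\,d}}{|\mathcal Z_N|}.$$

For every $\epsilon>0$ we have $\tau(N)=O(N^\epsilon)$ and $1/|\mathcal Z_N|=O(N^{-1+\epsilon})$ [2, Theorems 315 and 327]. Hence $D_N=O(N^{-1+\epsilon})$ for every $\epsilon>0$.

**Lemma 3.1.** *Let $1\le s\le d$. For any $z_1,\dots,z_{s-1}$ there is $z_s\in\mathcal Z_N$ such that*

$$|Q_s(1_B)-Q_{s-1}(1_B)|\le D_N\qquad\text{for all boxes }B\text{ and all shifts }\zeta .$$

*Proof.* Fix $B$ and $\zeta$, and let $P_j=\int_{J_j}\phi$. The function $b_j(n)=1_{J_j}(\Phi^{-1}(\{n/N+\zeta_j\}))$ is the indicator of a run of consecutive residues modulo $N$. Write

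$$b_j(n)=\sum_{h\in\Lambda}\hat b_j(h)\,e^{2\pi ihn/N},\qquad\Lambda=\mathbb Z\cap(-N/2,N/2].$$

Counting the run gives $|\hat b_j(0)-P_j|\le1/N$. For $h\ne0$, summing a geometric progression gives $|\hat b_j(h)|\le1/(N|\sin(\pi h/N)|)\le1/|h|$. So $|\hat b_j(h)|\le\rho(h):=1/\max(1,|h|)$ throughout $\Lambda$. With $h\cdot z=\sum_{j\le s}h_jz_j$,

$$Q_s(1_B)=\Big(\prod_{j>s}P_j\Big)\frac1N\sum_{k=0}^{N-1}\prod_{j\le s}b_j(kz_j)=\Big(\prod_{j>s}P_j\Big)\sum_{\substack{h\in\Lambda^s\\N\mid h\cdot z}}\ \prod_{j\le s}\hat b_j(h_j).$$

The terms with $h_s=0$ give $Q_{s-1}(1_B)$ with its factor $P_s$ replaced by $\hat b_s(0)$, a change of at most $1/N$. The other terms contribute at most

$$R(z_s)=\sum_{\substack{h\in\Lambda^s,\ h_s\ne0\\N\mid h\cdot z}}\ \prod_{j\le s}\rho(h_j),$$

which depends on neither $B$ nor $\zeta$.

For a fixed $h$, at most $\gcd(h_s,N)$ values of $z_s$ satisfy $N\mid h\cdot z$. Also $\sum_{h_j\in\Lambda}\rho(h_j)\le\ell$. Writing $h_s=qn$ with $q=\gcd(h_s,N)$, we obtain

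$$\sum_{z_s\in\mathcal Z_N}R(z_s)\le\ell^{\,s-1}\sum_{0\ne h_s\in\Lambda}\frac{\gcd(h_s,N)}{|h_s|}\le\ell^{\,s-1}\sum_{q\mid N}\ \sum_{0<|n|\le N}\frac1{|n|}\le\tau(N)\,\ell^{\,s}.$$

Choose $z_s$ with $R(z_s)$ at most the average. ∎

**Proposition 3.2.** *If $0<a\le1/2$ and $A(a)<\infty$, then every CBC vector satisfies*

$$e_d\le dK^d\sqrt{2A(a)}\;D_N^{1-a}.$$

*Proof.* Suppose that the algorithm has chosen $z_1,\dots,z_{s-1}$. Take the candidate $z_s$ of Lemma 3.1 and put $Y=Q_s(1_B)-Q_{s-1}(1_B)$, so that $|Y|\le D_N$. Both terms of $Y$ are nonnegative with mean $P(B)$, so $\mathbb E|Y|\le2P(B)$. As $2a\le1$, Jensen's inequality gives

$$\mathbb E\,Y^2\le D_N^{2-2a}\,\mathbb E|Y|^{2a}\le2\,D_N^{2-2a}\,P(B)^{2a}.\tag{3.3}$$

Integrate over $B$ and apply the triangle inequality to the $L^2$ norm in (2.5). For this candidate,

$$e_s\le e_{s-1}+\sqrt{2A(a)}\,D_N^{1-a}.$$

The algorithm's own choice is worse by at most the factor $K$. Iterating from $e_0=0$ proves the claim. ∎

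We now return to the normal proposals and state the conditions on $G$.

**Assumption 3.3** (Growth). $G\in C^d(\mathbb R^d)$, and there are $c>0$ and $0\le\beta<2$ such that $G$ and its partial derivatives of order at most $d$ are bounded in absolute value by $c\exp(c\|y\|^\beta)$.

**Assumption 3.4** (Eigenvalues). The number $\kappa$ in (3.2) satisfies $\kappa<1/\alpha^2$.

Assumption 3.3 holds if the bound $O(\|y\|^\beta)$, imposed on $g$ in [14], also holds for the derivatives of $g$ up to order $d$. This is because each derivative of $G$ is $G$ times a polynomial in those of $g$. Assumption 3.4 holds whenever $\nabla^2g(y_\star)$ is positive semidefinite.

**Theorem 3.5.** *Let $\phi$ be the standard normal density and $\psi(t)=\exp(-t^2/(2\alpha^2))$ with $\alpha^2>2$. Use the rule (2.1) with a CBC vector. If the IS integrand $f$ belongs to $\mathcal F$, then for every $\delta>0$*

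$$\sqrt{\mathbb E|\hat I_N(f)-C|^2}=O\big(N^{-1+1/\alpha^2+\delta}\big).\tag{3.4}$$

*This is the case for ODIS under Assumption 3.3, and for LapIS under Assumptions 3.3 and 3.4.*

*Proof.* Since $\Phi(-|t|)\le e^{-t^2/2}$, the integrand on the right of (2.4) is at most $e^{-(a-1/\alpha^2)t^2}$. So $A(a)<\infty$ for $1/\alpha^2<a\le1/2$. Proposition 3.2, with $a$ close to $1/\alpha^2$, gives $e_d=O(N^{-1+1/\alpha^2+\delta})$. This proves (3.4) for $f\in\mathcal F$.

For membership we use the product rule, as in [3, Theorem 4.4]. Let $\kappa_+=0$ for ODIS and $\kappa_+=\max(\kappa,0)$ for LapIS. By (3.1), each derivative of $W$ is a polynomial times $W$. Assumption 3.3 and (3.2) therefore give, for every $\epsilon>0$,

$$|\partial_uf(x)|^2\le c_\epsilon\exp\big((\kappa_++\epsilon)\|x\|^2\big),\qquad u\subseteq1{:}d.\tag{3.5}$$

Taking $\kappa_++\epsilon<1/\alpha^2$ shows that $\|f\|<\infty$. ∎

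**Remark 3.6** (The printed hypotheses). In [14] no bound on derivatives is stated. Proposition 6.1 shows that (3.4) can then fail even for smooth $G$ with bounded $g$ and strictly concave $H$. The eigenvalue condition is printed as $\kappa<1/\alpha$, and Proposition 6.2 refutes (3.4) for each $\kappa\in(1/\alpha^2,1/\alpha)$. This second point appears to be a slip of notation. The constant $1/\alpha$ is the right one for the weight function $\exp(-t^2/(2\alpha))$, and the first example of [14] uses $1/\alpha^2$.

**Remark 3.7** (The endpoint). Under Assumption 3.3, the bound (3.4) also holds when $\kappa=1/\alpha^2$. Keep the same CBC vector, and let $e(\omega)$ be $e_d$ computed with $\psi(t)^{-2}=e^{\omega t^2}$. By (2.5) and Hölder's inequality, $\log e(\omega)$ is convex in $\omega$. For each $\omega<1/2$, $e(\omega)$ is bounded in $N$, because the variance of $\hat I_N(1_B)$ is at most $P(B)$. Hence, given $\delta$, we have $e(\omega)=O(N^{-1+1/\alpha^2+\delta})$ for some $\omega$ slightly above $1/\alpha^2$. By (3.5), $f$ lies in the corresponding space. So $\kappa\le1/\alpha^2$ is exactly the part of the printed range in which the theorem is true.

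**Remark 3.8** (Other point sets). Consider any random point set whose points are individually uniform and whose discrepancy over all boxes is almost surely at most $D_N=O(N^{-1+\epsilon})$, for every $\epsilon>0$. Then (3.3) applies directly to $Y=\hat I_N(1_B)-P(B)$. For normal $\phi$ and $f\in C^d$ with all $\partial_uf=O(e^{\theta\|x\|^2})$, $0\le\theta<1/4$, this gives the RMSE $O(N^{-1+2\theta+\delta})$. That rate is known for scrambled nets [4]. For general point sets, the truncation argument of [1, Theorem 3.9] gives $O(N^{-1+4\theta+\delta})$.

### 3.3. Multivariate $t$ distribution as the proposal

The same proposition yields [14, Theorem 3.8], again with the growth assumption extended to derivatives.

**Theorem 3.9.** *Let $\phi$ be the $t$ density with $\nu$ degrees of freedom, and let $\psi(t)$ be a positive multiple of $(1+|t|)^{-\lambda}$, where $\lambda>1$ and $\nu>2\lambda+1$. Define $f$ by (2.2), with any center and any invertible $L$. Under Assumption 3.3, a CBC vector gives*

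$$\sqrt{\mathbb E|\hat I_N(f)-C|^2}=O\big(N^{-1+\frac{2\lambda+1}{2\nu}+\delta}\big)\qquad\text{for every }\delta>0 .$$

*Proof.* Since $\Phi(-|t|)=O((1+|t|)^{-\nu})$, we have $A(a)<\infty$ for $(2\lambda+1)/(2\nu)<a\le1/2$. The function $1/\phi$ and its derivative grow polynomially, so every $\partial_uf$ decays at a Gaussian rate and $f\in\mathcal F$. Apply Proposition 3.2. ∎

## 4. Examples

Both models treated in [14] satisfy the corrected growth assumption.

### 4.1. Generalized linear mixed model

Here $G(y)$ is a constant times $\prod_j\exp\big(n_j(y_j+b)-e^{y_j+b}\big)$, with counts $n_j\ge0$ and an intercept $b$. Each derivative of the $j$th factor is a polynomial in $v=e^{y_j+b}$ times $e^{-v}$, and is therefore bounded. So Assumption 3.3 holds. Since $\nabla^2g=-\operatorname{diag}(e^{y_j+b})$, Assumption 3.4 reads

$$\lambda_{\max}(\Sigma_\star)\exp\big(b+\max_jy_{\star j}\big)<1/\alpha^2 .$$

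This is the condition given for this model in [14].

### 4.2. Rendleman–Bartter model

Here $\mu=0$, $\Sigma=I_d$ and $G=\prod_{k=0}^d(1+r_k)^{-1}$, where $r_k=r_0\exp\big(-k\sigma^2/2+\sigma(y_1+\dots+y_k)\big)$ and $r_0>0$. Each factor is a logistic function of an affine form. All derivatives of $G$ are thus bounded, and Assumption 3.3 holds.

Let $v_k$ have ones in its first $k$ entries and zeros elsewhere. The matrix

$$-\nabla^2g=\sum_{k=1}^d\frac{\sigma^2r_k}{(1+r_k)^2}\,v_kv_k^T$$

is positive semidefinite with trace at most $\sigma^2d(d+1)/8$. In particular $\lambda_{\max}(\Sigma_\star)\le1$, and Assumption 3.4 holds whenever $\alpha^2\sigma^2d(d+1)<8$.

## 5. Conclusion

The rate of ODIS and LapIS with CBC lattice rules follows from two facts about adding one lattice coordinate. The change in the estimate of a box probability can be made uniformly of order $N^{-1+\epsilon}$, and its mean absolute value is at most twice that probability. The proposal and the weight function only determine for which $a$ the integral (2.4) converges, and the rate is then $N^{-1+a+\delta}$. This covers normal and $t$ proposals together.

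## 6. Appendix

We show that neither correction in Remark 3.6 can be omitted. Throughout, $\phi$ is the standard normal density, $\mu=0$ and $\Sigma=I_d$.

**Proposition 6.1.** *Let $d=5$, and fix any generating vector for each $N$. There is a positive $G\in C^\infty$, with $g$ bounded, $H$ strictly concave and $\kappa=0$, such that ODIS and LapIS coincide and their RMSE is not $O(N^{-1/2})$. In particular, (3.4) fails.*

*Proof.* Let $|v|_2$ be the supremum of the absolute values of the derivatives of $v$ of orders $0$, $1$ and $2$. Let $V$ consist of the smooth functions that vanish on the unit ball and have $|v|_2<\infty$. With $|\cdot|_2$ and the $C^n$ seminorms on closed balls, $V$ is a Fréchet space.

For $v\in V$ and small $\epsilon>0$, the function $G=1+\epsilon v$ has bounded $g$ and strictly concave $H$. Moreover $y_\star=0$ and $\nabla^2g(0)=0$. With $L=I_d$, both methods have $f=G$.

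Suppose the proposition is false. Then the continuous seminorms

$$\pi_N(v)=\big(N\operatorname{Var}\hat I_N(v)\big)^{1/2}$$

are bounded in $N$ for each $v\in V$. A pointwise bounded family of continuous linear maps on a Fréchet space is equicontinuous [11, Theorem 2.6]. So there are a constant $c$ and a closed ball $U$, containing the unit ball, such that $\pi_N(v)\le c|v|_2$ for all $N$ and all $v\in V$ supported outside $U$.

Fix a nonzero smooth $\chi\ge0$ with compact support outside $U$. The set $\{0,\dots,\lfloor N^{1/5}\rfloor\}^5$ has more than $N$ elements. By the pigeonhole principle, some integer vector $h\ne0$ satisfies $N\mid h\cdot z$ and $\max_j|h_j|\le N^{1/5}$. Put

$$v_N(x)=\chi(x)\cos\Big(2\pi\sum_jh_j\Phi(x_j)\Big).$$

Then $|v_N|_2=O(N^{2/5})$, so $\operatorname{Var}\hat I_N(v_N)=O(N^{-1/5})$.

On the other hand, $\hat I_N(v_N)=\cos(2\pi h\cdot\zeta)\,\hat I_N(\chi)$. Since $\pi_N(\chi)$ is bounded, $\hat I_N(\chi)\to I(\chi)$ in mean square. Hence $\operatorname{Var}\hat I_N(v_N)\to I(\chi)^2/2>0$, a contradiction. ∎

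**Proposition 6.2.** *Let $d=1$. For every $\kappa\in(0,1)$ there is a $G$ satisfying Assumption 3.3, with $g$ bounded, $H$ unimodal and this value of $\kappa$, for which the RMSE of LapIS is at least $N^{-1+\kappa-o(1)}$.*

*Proof.* Take $g$ smooth, even, compactly supported and nonincreasing on $[0,\infty)$, with $g''(0)=-\kappa/(1-\kappa)$. Then $H$ is unimodal, $y_\star=0$ and $\Sigma_\star=1-\kappa$, so (3.2) gives the prescribed $\kappa$.

The LapIS integrand is $\sqrt{1-\kappa}\,e^{\kappa x^2/2}$ plus a smooth function of compact support. In dimension one the rule is a shifted Riemann sum, so the second summand contributes an error $O(1/N)$ uniformly in the shift. It remains to treat $F(\xi)=e^{\kappa x^2/2}$, where $x=\Phi^{-1}(\xi)$. Its estimator is

$$S(\xi)=\frac1N\sum_{k=0}^{N-1}F(\xi+k/N),\qquad\xi\text{ uniform on }(0,1/N).$$

Differentiation gives

$$F''(\xi)=2\pi\kappa\big(1+(1+\kappa)x^2\big)e^{(2+\kappa)x^2/2}>0 .$$

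Since $\Phi^{-1}(1/N)^2\sim2\log N$, the term $k=0$ alone shows that $S''\ge N^{1+\kappa-o(1)}$ uniformly on $(0,1/N)$. With $\eta=1/(3N)$, it follows that

$$S(\xi)-2S(\xi+\eta)+S(\xi+2\eta)\ge N^{-1+\kappa-o(1)},\qquad0<\xi<\eta .$$

At least one of these three values of $S$ differs from $\int_0^1F$ by a quarter of the right side or more. The error is therefore at least $N^{-1+\kappa-o(1)}$ with probability at least $1/3$. ∎
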